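\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\Hb}{\mathcal{H}_b}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Cmax}{\overline{C}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\bits}{\quad[\mathrm{bits}]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Bounds on the Capacity of Binary-Input Block Channels with Memoryless Bhattacharyya Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider channels on $\{0,1\}^n$ that may have arbitrary memory, but in which any two inputs at Hamming distance $d$ have Bhattacharyya parameter \emph{exactly} $Z^d$, as in a memoryless channel. For every $0<Z<1$ and large $n$, both of the tight capacity bounds known for memoryless channels fail. The least capacity of the whole block is within $0.087$ bits of $n\log_2(2/(1+Z))$, so Ar\i kan's original lower bound, the cutoff rate, is the tight one. The supremum of the capacity per symbol lies strictly between the memoryless upper bound and the Holevo capacity of two pure states with overlap $Z$. For $Z$ close to $1$ it is between $0.26$ and $0.91$ times the latter, and thus exceeds the former by an unbounded factor. Its exact value is left open.
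\end{abstract}

{\em\textbf{Keywords: Bhattacharyya parameter, cutoff rate, channels with memory, binary-input channels, Holevo bound.}}

\section{Introduction}
In \cite{arikan}, the analysis of polar codes relies on two inequalities between the symmetric capacity $I(W)$ and the Bhattacharyya parameter $Z$ of a binary-input memoryless channel $W$:
\begin{align}\label{eq:arikan}
\log_2\frac{2}{1+Z}\le I(W)\le\sqrt{1-Z^2}\bits.
\end{align}
Guill\'en i F\`abregas, Land and Martinez \cite{fabregas} gave the tight bounds for symmetric channels,
\begin{align}\label{eq:kesal}
1-Z\le C(W)\le 1-\Hb\left(\frac{1-\sqrt{1-Z^2}}{2}\right)\bits,
\end{align}
where $\Hb$ is the binary entropy. The binary erasure channel (BEC) attains the left side and the binary symmetric channel (BSC) attains the right side. Kesal \cite{kesal} then showed that (\ref{eq:kesal}) holds for the capacity $C(W)$ without any symmetry.

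In this paper, we ask whether the remaining assumption, the absence of memory, can be removed too. When $W$ is used $n$ times, two input words at Hamming distance $d$ have Bhattacharyya parameter $Z^d$. Suppose that this is all we know about a channel on $\{0,1\}^n$. Must its capacity per symbol obey (\ref{eq:kesal})?

A small example shows that it need not. Let $n=2$ and $Z=\sqrt2-1$, so that $2Z+Z^2=1$. The channel reveals $x_1$, $x_2$ or $x_1\oplus x_2$, with probabilities $Z$, $Z$ and $Z^2$, and says which one it has revealed. It has the same Bhattacharyya parameters as two uses of the BEC. Yet its capacity is $1$ bit, whereas $2(1-Z)>1.17$.

We show that the loss goes all the way down to the lower bound in (\ref{eq:arikan}). For every $n$ and $Z$, that bound is attained to within $0.087$ bits for the entire block (Theorem~\ref{thm:lower}). On the other side, the upper bound in (\ref{eq:kesal}) persists if the uniform input is optimal, but not in general. Thus the conclusion of \cite{kesal}, that asymmetry brings no gain, depends on memorylessness. If $\Cmax(Z)$ is the supremum of the capacity per symbol, then
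\begin{align}\label{eq:sandwich}
1-\Hb\left(\frac{1-\sqrt{1-Z^2}}{2}\right)<\Cmax(Z)<\Hb\left(\frac{1-Z}{2}\right)\bits
\end{align}
for all $0<Z<1$. As $Z\to1$, the left side has order $1-Z$, while $\Cmax(Z)$ has order $(1-Z)\log\frac1{1-Z}$ (Theorems~\ref{thm:strict}--\ref{thm:converse}).

That pairwise Bhattacharyya parameters guarantee the cutoff rate is classical \cite{gallager}; see also \cite{kolchinsky}. Our contribution on this side is the matching channel. It may be contrasted with channel splitting \cite{massey,arikan2}, which raises the cutoff rate toward the capacity. We keep every Bhattacharyya parameter fixed and lower the capacity to the cutoff rate.

On the upper side, the closest earlier work concerns quantum channels. The numbers $Z^d$ are the inner products of the words formed from two pure states with overlap $Z$, and each of our channels describes a joint measurement on these words. Holevo's bound \cite{holevo} therefore gives the right side of (\ref{eq:sandwich}) without strictness. Unrestricted measurements achieve that bound \cite{hausladen}, and explicit ones that beat the BSC are given in \cite{sasaki,buck,guha}. These results do not settle our question, because a measurement generally makes some Bhattacharyya parameters larger than $Z^d$. We need nonnegative amplitudes for all $2^n$ inputs, including those that are never sent. Our constructions borrow the even-weight words of \cite{sasaki} and the Hadamard transform of \cite{guha}, with different measurements. Our converse shows that nonnegativity costs a positive rate.

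Section~\ref{sec:notation} defines the class of channels. Section~\ref{sec:lower} treats its least capacity, and Section~\ref{sec:upper} treats its largest.

\section{Notation}\label{sec:notation}
Logarithms and entropies are in nats, except in statements marked $[\mathrm{bits}]$. We identify $\{0,1\}^n$ with $\FF^n$ and write $|x|$ for the Hamming weight. Throughout, $0<Z<1$ and
\begin{align*}
p\triangleq\frac{1-\sqrt{1-Z^2}}2,\qquad q\triangleq\frac{1-Z}2,\qquad \bar q\triangleq1-q,\qquad r\triangleq\sqrt{q/\bar q}<1.
\end{align*}
The BSC with crossover probability $p$ has Bhattacharyya parameter $Z$. We also put $w_k\triangleq\sqrt{q^k\bar q^{\,n-k}}$, so that
\begin{align}\label{eq:fourier}
Z^{|x|}=\sum_{u\in\FF^n}w_{|u|}^2(-1)^{u\cdot x}.
\end{align}

A \emph{block channel} $V$ has input alphabet $\FF^n$ and a finite or countable output alphabet. Its capacity $C(V)$ is the maximum of $\mathrm I(X;Y)$ over all distributions on $\FF^n$. Its symmetric capacity $I(V)$ is the value at the uniform distribution.

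\begin{definition}[Memoryless Bhattacharyya Parameters]
The class $\cV_n(Z)$ consists of the block channels with
\begin{align*}
\sum_y\sqrt{V(y\mid x)V(y\mid x')}=Z^{|x+x'|}\qquad\text{for all }x,x'\in\FF^n.
\end{align*}
\end{definition}

The class contains $n$ independent uses of any binary-input channel with parameter $Z$. More generally, the product of channels in $\cV_n(Z)$ and $\cV_{n'}(Z)$ is in $\cV_{n+n'}(Z)$.

\begin{definition}[Largest Capacity per Symbol]
\begin{align*}
\Cmax(Z)\triangleq\sup_{n\ge1}\ \sup_{V\in\cV_n(Z)}\frac{C(V)}n.
\end{align*}
\end{definition}

\section{Lower Bound with Memory}\label{sec:lower}
The BEC reveals its input modulo the subspace spanned by the erased positions. The mean size of this subspace is $(1+Z)^n$, but its typical size is only about $2^{nZ}$. We replace it by a random subspace of nearly constant size that contains each word with the same probability. The \emph{level} $\ell(x)$ of a word $x\ne0$ is the largest $j$ with $x_j=1$.

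\begin{lemma}\label{lem:subspace}
Let $1\ge g_1\ge\dots\ge g_n\ge0$, and write $1+\sum_{j=1}^n2^{j-1}g_j=2^k(1+\phi)$ with $k$ an integer and $0\le\phi<1$. There is a random subspace $S$ of $\FF^n$ such that
\begin{align*}
\Pr(x\in S)=g_{\ell(x)}\qquad\text{for all }x\ne0,
\end{align*}
and whose dimension is $k+1$ with probability $\phi$ and $k$ otherwise.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
Let $N_0=1$ and $N_j=N_{j-1}+2^{j-1}g_j$. By monotonicity, $N_{j-1}\ge g_j(1+\sum_{i<j}2^{i-1})=2^{j-1}g_j$. Hence
\begin{align}\label{eq:doubling}
N_{j-1}\le N_j\le2N_{j-1}.
\end{align}
We round all the $N_j$ to powers of two using a single variable $\xi$, uniform on $[0,1)$. For $N=2^i(1+\tau)$ with $i$ an integer and $0\le\tau<1$, let $D(N)=i+1$ if $\xi<\tau$, and $D(N)=i$ otherwise. Then $D$ is non-decreasing, $D(2N)=D(N)+1$, and $\mathrm E[2^{D(N)}]=N$. Put $D_j=D(N_j)$. We have $D_0=0$, and (\ref{eq:doubling}) gives $D_j-D_{j-1}\in\{0,1\}$. Call $j$ \emph{selected} if this difference is $1$.

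Let $v_j$ be uniform among the words of level $j$, with $\xi,v_1,\dots,v_n$ independent. Let $S$ be the span of the $v_j$ with $j$ selected. The level of a nonempty sum of distinct $v_j$ is the largest index in the sum. In particular the $v_j$ are linearly independent, so $\dim S=D_n$, which has the stated distribution.

It also follows that a word $x$ of level $j$ is in $S$ exactly when $j$ is selected and $x+v_j$ is in the span of the selected $v_i$ with $i<j$. This span consists of $2^{D_{j-1}}$ of the $2^{j-1}$ words supported on the first $j-1$ positions. The word $x+v_j$ is uniform on those $2^{j-1}$ words and independent of $\xi,v_1,\dots,v_{j-1}$. Therefore
\begin{align*}
\Pr(x\in S)=\frac{\mathrm E\left[(D_j-D_{j-1})2^{D_{j-1}}\right]}{2^{j-1}}
=\frac{\mathrm E\left[2^{D_j}-2^{D_{j-1}}\right]}{2^{j-1}}=\frac{N_j-N_{j-1}}{2^{j-1}}=g_j,
\end{align*}
as required.
\end{proof}

\begin{theorem}\label{thm:lower}
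Let $n\ge1$. Every $V\in\cV_n(Z)$ satisfies
\begin{align}\label{eq:cutoff}
C(V)\ge I(V)\ge n\log_2\frac2{1+Z}\bits,
\end{align}
and there is a channel $V^\star\in\cV_n(Z)$ with
\begin{align}\label{eq:attained}
C(V^\star)=I(V^\star)<n\log_2\frac2{1+Z}+0.087\bits.
\end{align}
If $(1+Z)^n$ is a power of two, then $V^\star$ meets (\ref{eq:cutoff}) with equality.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We work in bits. Inequality (\ref{eq:cutoff}) is the classical one. By Jensen's inequality, a distribution $P$ has entropy at most $2\log_2\sum_x\sqrt{P(x)}$. For uniform $X$, a second use of Jensen's inequality gives
\begin{align*}
\mathrm H(X\mid Y)\le\log_2\sum_yP(y)\Big(\sum_x\sqrt{P(x\mid y)}\Big)^2=\log_2\Big(2^{-n}\sum_{x,x'}Z^{|x+x'|}\Big)=n\log_2(1+Z).
\end{align*}

For the construction, let $K$ be binomial with parameters $n$ and $Z$, and apply Lemma~\ref{lem:subspace} with $g_j=\Pr(K\ge j)$. Then
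\begin{align*}
2^k(1+\phi)=1+\sum_j2^{j-1}\Pr(K\ge j)=\mathrm E[2^K]=(1+Z)^n.
\end{align*}
The number $g_{\ell(x)}$ is the probability that $x$ is supported on the first $K$ positions. Permute the coordinates of the subspace by an independent uniform permutation, and call the result $S$. The image of the first $K$ positions under such a permutation contains each position independently with probability $Z$. Hence $\Pr(x\in S)=Z^{|x|}$ for every $x$.

On input $x$, the channel $V^\star$ draws $S$ and outputs the pair $(S,\,x+S)$. The Bhattacharyya parameter of $x$ and $x'$ is $\Pr(x+S=x'+S)=Z^{|x+x'|}$, so $V^\star\in\cV_n(Z)$. For any input distribution,
\begin{align*}
\mathrm I(X;Y)=\mathrm H(X+S\mid S)\le n-\mathrm E[\dim S]=n-k-\phi,
\end{align*}
with equality for uniform $X$. This exceeds the right side of (\ref{eq:cutoff}) by $\log_2(1+\phi)-\phi$. The excess is zero at $\phi=0$, and its maximum, at $\phi=\log_2e-1$, is $0.0860\ldots$
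\end{proof}

The channel $V^\star$ shares more with the BEC than its Bhattacharyya parameters.

\begin{corollary}\label{cor:pairs}
Restricted to any two inputs, $V^\star$ is statistically equivalent to $n$ uses of the BEC with erasure probability $Z$, restricted to the same inputs. Nevertheless, any code with $M$ equally likely messages is decoded correctly on $V^\star$ with probability less than $\frac2M\left(\frac2{1+Z}\right)^n$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
Fix $x\ne x'$. In both channels, an output is either equally likely under $x$ and $x'$ or impossible under one of them. Outputs of the first kind have total probability $Z^{|x+x'|}$. Both restrictions are thus equivalent to a BEC with this erasure probability. For the second claim, given $S$ there are at most $2^{n-k}$ outputs, and $2^k>(1+Z)^n/2$.
\end{proof}

In particular, the two channels have the same pairwise error probabilities and pairwise divergences. No general achievability bound that depends only on these numbers can certify a rate above the cutoff rate of the BEC.

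\section{Upper Bound with Memory}\label{sec:upper}
We first record what remains of the upper bound in (\ref{eq:kesal}). This is a standard tensorization, and its quantum counterpart appears in \cite{sasaki}.

\begin{proposition}\label{prop:product}
If $V\in\cV_n(Z)$ and the input bits are independent, then $\mathrm I(X;Y)\le n(1-\Hb(p))$ $[\mathrm{bits}]$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
The chain rule and independence give $\mathrm I(X;Y)\le\sum_i\mathrm I(X_i;Y\mid (X_j)_{j\ne i})$. Fixing all bits but one leaves a binary-input channel with parameter $Z$, to which (\ref{eq:kesal}) applies. For countable outputs, apply it to finite quantizations, whose parameters are at least $Z$, and pass to the limit.
\end{proof}

A channel that acts at random as $V^\star$ or as $n$ uses of the BSC, and announces its choice, is in $\cV_n(Z)$. Its symmetric capacity is affine in the mixing probability. So the values of $I(V)/n$, over all $n$ and $V\in\cV_n(Z)$, have as their closure exactly the interval
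\begin{align*}
\left[\log_2\frac2{1+Z},\ 1-\Hb(p)\right]\bits.
\end{align*}
The capacity, in contrast, can leave this interval.

\begin{theorem}\label{thm:strict}
For every $0<Z<1$ and all sufficiently large $n$, there is a channel $V\in\cV_n(Z)$ with
\begin{align*}
C(V)>n\left(1-\Hb(p)\right)\bits.
\end{align*}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
We perturb the BSC and its input distribution together. Since one use of the BSC can be appended, we may take $n=2m+1$ odd.

The functions $\chi_u(y)=2^{-n/2}(-1)^{u\cdot y}$ form an orthonormal basis of the real functions on $\FF^n$. Let $\Xi_k=\sum_{|u|=k}\chi_u$, and let $\varphi(y)=\sqrt{p^{|y|}(1-p)^{n-|y|}}$. From $(\sqrt{1-p}\pm\sqrt p)^2=1\pm Z$ we get $\varphi=\sum_kw_k\Xi_k$. Writing $\bar u$ for the complement of $u$, define an antisymmetric operator by
\begin{align*}
A\chi_u=\begin{cases}\chi_{\bar u},&|u|=m,\\-\chi_{\bar u},&|u|=m+1,\\0,&\text{otherwise.}\end{cases}
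\end{align*}
Let $T_x$ be translation by $x$, and set $V_t(y\mid x)=\big((e^{tA}T_x\varphi)(y)\big)^2$. At $t=0$ this is $n$ uses of the BSC. The operator $e^{tA}$ preserves inner products, and the vectors $e^{tA}T_x\varphi$ have positive entries for small $|t|$. Hence $V_t\in\cV_n(Z)$ for such $t$.

Since $T_x\chi_u=(-1)^{u\cdot x}\chi_u$, we have $AT_x=(-1)^{|x|}T_xA$. With $\varphi_t=e^{tA}\varphi$, the channel therefore adds noise with distribution $\varphi_t^2$ to inputs of even weight, and noise with distribution $\varphi_{-t}^2$ to inputs of odd weight. Let $\eta(t)$ be the entropy of $\varphi_t^2$, and let $b(t)=\sum_y(-1)^{|y|}\varphi_t(y)^2$. Both are smooth near $0$. Moreover $\eta(0)=n\Hb(p)$ and $b(0)=\theta^n$, where $\theta=1-2p=2\sqrt{q\bar q}<1$.

Use the input distribution $2^{-n}(1+\epsilon(-1)^{|x|})$. Given its parity, the output is uniform. Thus
\begin{align*}
\mathrm H(Y\mid X)&=\tfrac{1+\epsilon}2\eta(t)+\tfrac{1-\epsilon}2\eta(-t),\\
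\mathrm H(Y)&=(n-1)\log2+\Hb\left(\tfrac{1-\delta}2\right),\qquad\delta=\tfrac{1+\epsilon}2b(t)-\tfrac{1-\epsilon}2b(-t).
\end{align*}
Take $\epsilon=n^2t$ and let $t\to0$ with $n$ fixed. Then $\mathrm I(X;Y)=n(\log2-\Hb(p))+\Gamma_nt^2+o(t^2)$, where
\begin{align}\label{eq:gamma}
\Gamma_n=-n^2\eta'(0)-\tfrac12\eta''(0)-\tfrac12\left(b'(0)+n^2\theta^n\right)^2.
\end{align}
It remains to show that $\Gamma_n>0$ for large $n$.

Put $B=\binom nmw_mw_{m+1}=\binom nm2^{-n}\theta^n$, so that $\theta^n/(n+1)\le B\le\theta^n$. Using $w_{k+1}=rw_k$, we have
\begin{align*}
A\varphi=w_m\Xi_{m+1}-w_{m+1}\Xi_m,\qquad A^2\varphi=-w_m\Xi_m-w_{m+1}\Xi_{m+1},\qquad\|A\varphi\|^2=(r^{-1}+r)B.
\end{align*}
Let $\lambda=\log\frac{1-p}p$ and $G(y)=\sum_i(-1)^{y_i}$. Then $\log\varphi^2-\frac\lambda2G$ is constant. Differentiating $\eta$ and using $\ip{A\varphi}{\varphi}=0$ and $\ip{A^2\varphi}{\varphi}=-\|A\varphi\|^2$ gives
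\begin{align*}
\eta'(0)&=-\lambda\ip{A\varphi}{G\varphi},\\
\eta''(0)&=-4\|A\varphi\|^2-\lambda\ip{A\varphi}{GA\varphi}-\lambda\ip{A^2\varphi}{G\varphi}.
\end{align*}
The product $G\chi_u$ is the sum of $\chi_v$ over the $n$ neighbors $v$ of $u$. Hence $G\varphi=\sum_kc_kw_k\Xi_k$ with $c_k=k/r+(n-k)r\in[0,n/r]$. Also, $|G|\le n$, and multiplication by $(-1)^{|y|}$ exchanges $\Xi_k$ and $\Xi_{n-k}$. It follows that
\begin{align*}
\eta'(0)&=-\lambda(c_{m+1}-c_m)B=-\lambda(r^{-1}-r)B,\\
|\eta''(0)|&\le(4+\lambda n+\lambda n/r)(r^{-1}+r)B,\\
b'(0)&=2\tbinom nm(w_m^2-w_{m+1}^2)=2(r^{-1}-r)B.
\end{align*}
Substituting in (\ref{eq:gamma}), with implied constants that depend only on $Z$,
\begin{align*}
\Gamma_n/B\ge\lambda(r^{-1}-r)n^2-O(n)-O(n^5\theta^n).
\end{align*}
This is positive for large $n$.
\end{proof}

The gain just found is small. For very noisy channels, a different construction gains an unbounded factor.

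\begin{theorem}\label{thm:unbounded}
We have
\begin{align*}
\liminf_{Z\to1}\frac{\Cmax(Z)}{\Hb(q)}\ge1-\frac2e>0.26.
\end{align*}
Consequently, the ratio of $\Cmax(Z)$ to the upper bound in (\ref{eq:kesal}) tends to infinity as $Z\to1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Define a scalar channel $U$, with input $z\in[-1,1]$ and outputs $(k,\pm)$ for $k=0,1,\dots$, by
\begin{align*}
\sqrt{U(k,\pm\mid z)}=e^{-z^2/2}\frac{z^{2k}}{\sqrt{2\,(2k)!}}\left(1\pm\frac z{\sqrt{2k+1}}\right).
\end{align*}
The right side is nonnegative because $|z|\le1$. Summing first over the sign, we get
\begin{align}\label{eq:kernel}
\sum_{k,\pm}\sqrt{U(k,\pm\mid z)U(k,\pm\mid z')}
=e^{-(z^2+z'^2)/2}\sum_k\left(\frac{(zz')^{2k}}{(2k)!}+\frac{(zz')^{2k+1}}{(2k+1)!}\right)=e^{-(z-z')^2/2}.
\end{align}
The case $z=z'$ shows that $U$ is a channel. The event $k\ge1$ has probability $1-(1+z^2)e^{-z^2}$, which vanishes at $z=0$.

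Let $\nu=\frac12\log\frac1Z$. Take a power of two $M$ and a multiple $n$ of $M$ with $n\nu\le1$. Repeating each column of an $M\times M$ Hadamard matrix $n/M$ times gives orthogonal rows $h_1,\dots,h_M\in\{\pm1\}^n$. Let $Q$ be an orthogonal $n\times n$ matrix whose first $M$ rows are the $h_j/\sqrt n$, and put
\begin{align*}
z(x)=\sqrt\nu\,Q\big((-1)^{x_1},\dots,(-1)^{x_n}\big)^{\mathsf T}.
\end{align*}
Since $\|z(x)\|^2=n\nu\le1$, every coordinate of $z(x)$ is a valid input of $U$. Let $V$ send these coordinates through independent copies of $U$. By (\ref{eq:kernel}), its Bhattacharyya parameters are $e^{-\|z(x)-z(x')\|^2/2}=e^{-2\nu|x+x'|}=Z^{|x+x'|}$. Thus $V\in\cV_n(Z)$.

For the input with sign pattern $h_j$, coordinate $j$ of $z(x)$ is $\sqrt{n\nu}$ and all others are zero. Among these $M$ inputs, an output with $k\ge1$ in coordinate $j$ therefore identifies $j$. Treating all other outputs as erasures gives
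\begin{align*}
\frac{C(V)}n\ge\frac{1-(1+n\nu)e^{-n\nu}}{n\nu}\,\nu\log M.
\end{align*}
As $Z\to1$, let $M$ be the largest power of two not exceeding $1/(\nu\log\frac1\nu)$, and let $n$ be the largest multiple of $M$ not exceeding $1/\nu$. Then $n\nu\to1$ and $\log M\sim\log\frac1\nu$. Since $\nu\sim q$ and $\Hb(q)\sim q\log\frac1q$, the first claim follows. The second holds because $\log2-\Hb(p)\sim2q$.
\end{proof}

We turn to the converse. As in Delsarte's method \cite{delsarte}, we average a code into one function that is constrained both pointwise and in its spectrum.

\begin{lemma}\label{lem:poly}
Suppose that $V\in\cV_n(Z)$ has a code with $M$ messages and maximal error probability at most $1/2$. Then there is a real polynomial $F$ with $F(1)\ge1/2$ such that, for all complex $t$,
\begin{align}
|F(t)|&\le\left(\bar q+q|t|^2\right)^{n/2},\label{eq:Fa}\\
|F(t)|&\le M^{-1/2}\left(\sqrt{\bar q}+\sqrt q\,|t|\right)^n,\label{eq:Fb}\\
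|F(t)|&\le\left(\frac{|1+t|+Z|1-t|}2\right)^n.\label{eq:Fc}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $\psi_x(y)=\sqrt{V(y\mid x)}$. By (\ref{eq:fourier}), the vectors $\mathbf e_u=2^{-n}w_{|u|}^{-1}\sum_x(-1)^{u\cdot x}\psi_x$ are orthonormal, and $\psi_x=\sum_u(-1)^{u\cdot x}w_{|u|}\mathbf e_u$.

Let $x^1,\dots,x^M$ be the codewords. Let $\mu_j$ equal $\psi_{x^j}$ on the $j$th decoding set and zero elsewhere. The $\mu_j$ are orthogonal and have norm at most one. Define
\begin{align*}
f(x)=\frac1M\sum_j\ip{\mu_j}{\psi_{x^j+x}}=\sum_uw_{|u|}\alpha_u(-1)^{u\cdot x},\qquad
\alpha_u=\frac1M\sum_j(-1)^{u\cdot x^j}\ip{\mu_j}{\mathbf e_u}.
\end{align*}
Then $f(0)\ge1/2$. Since all entries are nonnegative and $\mu_j\le\psi_{x^j}$, we also have
\begin{align}\label{eq:pointwise}
0\le f(x)\le Z^{|x|}.
\end{align}
By the Cauchy--Schwarz inequality, $\alpha_u^2\le\frac1M\sum_j\ip{\mu_j}{\mathbf e_u}^2$. Bessel's inequality for the $\mathbf e_u$ now gives $\sum_u\alpha_u^2\le1$, and for the $\mu_j$ it gives $\alpha_u^2\le1/M$. Set
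\begin{align*}
F(t)=\sum_xf(x)\left(\frac{1-t}2\right)^{|x|}\left(\frac{1+t}2\right)^{n-|x|}=\sum_uw_{|u|}\alpha_ut^{|u|}.
\end{align*}
The first expression gives $F(1)=f(0)$ and, with (\ref{eq:pointwise}), the bound (\ref{eq:Fc}). The second gives (\ref{eq:Fa}) by Cauchy--Schwarz and (\ref{eq:Fb}) by the triangle inequality.
\end{proof}

Inequalities (\ref{eq:Fa}) and (\ref{eq:Fb}) alone lead to Holevo's bound. The improvement comes from (\ref{eq:Fc}), which makes $F$ exponentially small near $t=-1$.

\begin{theorem}\label{thm:converse}
For every $0<Z<1$ we have $\Cmax(Z)<\Hb(q)$. Moreover,
\begin{align*}
\limsup_{Z\to1}\frac{\Cmax(Z)}{\Hb(q)}\le\frac{3\pi-3/2}{3\pi-\log2}<0.91.
\end{align*}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $a=\log\frac1r$, and parametrize rates by
\begin{align*}
R_\gamma=\log\frac1{\bar q}+2\gamma qa,\qquad0\le\gamma\le1.
\end{align*}
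Note that $R_1=\Hb(q)$. Let $s=\max\{1/2,\sqrt r\}$, so that $r<s<1$. Consider the segment $E=[-1,-s]$ and the slit annulus $\Omega=\{r<|t|<1\}\setminus E$. Let $\omega$ be the harmonic measure of $E$ in $\Omega$. This is the bounded harmonic function with boundary values $1$ on $E$ and $0$ on the two circles, the point $-1$ excepted. It is positive in $\Omega$. By the reflection principle and Hopf's boundary lemma, the limit
\begin{align*}
\omega^\star=\lim_{\rho\uparrow1}\frac{\omega(\rho)}{1-\rho}
\end{align*}
exists and is positive. We claim that $R_\gamma<\Cmax(Z)$ implies
\begin{align}\label{eq:key}
1-\gamma\ge\omega^\star\left(1+s+\gamma\log s\right).
\end{align}

Suppose that $R_\gamma<\Cmax(Z)$, and choose $V_0\in\cV_{n_0}(Z)$ with $C(V_0)>n_0R_\gamma$. By the coding theorem for independent uses of $V_0$, Lemma~\ref{lem:poly} applies with $M\ge e^{nR_\gamma}$ for all large multiples $n$ of $n_0$. For small $\beta>0$, define
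\begin{align*}
v(t)=\frac1n\log|F(e^\beta t)|,\qquad
L(t)=\frac12\log\left(\bar q+qe^{2\beta}\right)+\left(\gamma q-\frac\beta a\right)\log|t|.
\end{align*}
The difference $v-L$ is subharmonic for $t\ne0$. We bound it on the three parts of the boundary of $\Omega$. All implied constants below depend only on $Z$.

On $|t|=1$, inequality (\ref{eq:Fa}) gives $v\le L$. On $|t|=r$, we use (\ref{eq:Fb}) and $\sqrt{\bar q}+r\sqrt q=1/\sqrt{\bar q}$ to get
\begin{align*}
v\le-\tfrac12R_\gamma+\tfrac12\log\tfrac1{\bar q}+\beta=-\gamma qa+\beta\le L.
\end{align*}
At $t=-\rho\in E$, inequality (\ref{eq:Fc}) and $\bar q-q\rho\ge Z$ give
\begin{align*}
v\le\log(\bar q-q\rho)+O(\beta)\le-q(1+s)+O(\beta),
\end{align*}
whereas $L\ge\gamma q\log s$. Thus $v-L\le-\kappa+O(\beta)$ on $E$, where
\begin{align*}
\kappa=q(1+s+\gamma\log s)\ge q\left(\tfrac32-\log2\right)>0.
\end{align*}

The two-constant theorem \cite[Sec.~4.3]{ransford} states that a subharmonic function on $\Omega$ whose upper limits are at most $0$ on the boundary, and at most $-c\le0$ on $E$, is at most $-c\,\omega$ in $\Omega$. We apply it to $v-L$ at $t=e^{-\beta}$, where $v\ge-(\log2)/n$ and $L=(1-\gamma)q\beta+O(\beta^2)$. This yields
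\begin{align*}
-\frac{\log2}n\le(1-\gamma)q\beta+O(\beta^2)-\big(\kappa-O(\beta)\big)\,\omega(e^{-\beta}).
\end{align*}
Let $n\to\infty$, divide by $q\beta$, and let $\beta\to0$. We obtain (\ref{eq:key}).

Inequality (\ref{eq:key}) is false at $\gamma=1$, and hence at some $\gamma<1$. For that $\gamma$ we have $\Cmax(Z)\le R_\gamma<\Hb(q)$, which is the first assertion.

For the second, take $Z$ close enough to $1$ that $s=1/2$. Let $\omega_0$ be the harmonic measure of $E$ in the slit disc $\{|t|<1\}\setminus E$. Comparing boundary values gives
\begin{align*}
\omega(t)\ge\omega_0(t)+\frac{\log|t|}a,\qquad t\in\Omega.
\end{align*}
The Koebe function $t/(1-t)^2$ maps the disc conformally onto $\mathbb C\setminus(-\infty,-\frac14]$ and takes $E$ to $[-\frac14,-\frac29]$. So $\zeta(t)=\sqrt{t/(1-t)^2+2/9}$ maps the slit disc onto the right half-plane, and the two sides of $E$ go to the segment from $-i/6$ to $i/6$. Therefore, as $\rho\uparrow1$,
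\begin{align*}
\omega_0(\rho)=\frac2\pi\arctan\frac1{6\zeta(\rho)}\sim\frac{1-\rho}{3\pi},
\end{align*}
and $\omega^\star\ge\frac1{3\pi}-\frac1a$.

Fix $\gamma\le1$ with $\gamma>(3\pi-\frac32)/(3\pi-\log2)$, that is, with $1-\gamma<\frac1{3\pi}(\frac32-\gamma\log2)$. As $Z\to1$ we have $a\to\infty$, so (\ref{eq:key}) eventually fails and $\Cmax(Z)\le R_\gamma$. Since $R_\gamma/\Hb(q)\to\gamma$, the proof is complete.
\end{proof}

Finally, \cite[Theorem~1]{kesal} gives $\Hb(q)\le\sqrt{4q\bar q}=\sqrt{1-Z^2}$ in bits. Hence both bounds in (\ref{eq:arikan}) hold for $C(V)/n$ throughout $\cV_n(Z)$.

\section{Conclusion}
We studied block channels whose Bhattacharyya parameters are exactly those of a memoryless binary-input channel. Ar\i kan's bounds remain valid for their capacity per symbol, while neither of the improved bounds does. The infimum is the cutoff rate. The supremum lies strictly between the capacity of the BSC and the Holevo capacity, and it has the order of the latter as $Z\to1$. We have not determined $\Cmax(Z)$ exactly, nor its leading constant in that limit.

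\end{document}
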